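# On canonical spline framelet expansions beyond the vanishing moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-term approximation in $L_p(\mathbb R)$, $1<p<\infty$, by partial sums of the canonical expansion in a real, compactly supported tight framelet system based on a B-spline of order $r\ge2$. Gribonval and Nielsen asked whether thresholding this expansion adapts to rates $n^{-\alpha}$ with $\alpha$ larger than the number $N$ of vanishing moments. We show that no rule for choosing the terms does. For every such system and every $\alpha>N$ there is a function that piecewise polynomials approximate at the rate $n^{-\alpha}$, while any $n$ terms of its expansion leave an error of at least $cn^{-\gamma}$, with an explicit $\gamma<\alpha$. We also find the exact worst-case exponent of thresholding with the best stopping point. It equals $\beta(\min\{\alpha,M\})$, where $\beta(s)=s(N+1/p)/(s+1/p)$ and $M$ is read off from the masks. For the Ron–Shen framelets with $r\le9$ and $1<\alpha<r$, no choice of terms has a better exponent. When $N<r$, an orthogonal change of generators makes $M$ infinite.

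## 1. Introduction

Our subject is the simplest way of compressing a function with a tight wavelet frame. One computes the inner products with the frame elements, keeps $n$ terms of the resulting *canonical expansion*, and discards the rest.

Gribonval and Nielsen [5] proved that a twice oversampled spline framelet system of order $r$, with a fundamental function bounded away from zero, attains the rate $n^{-\alpha}$ on the natural Besov space for all $\alpha<r$. This needs specially computed coefficients. For the canonical coefficients their results require $\alpha<N$, where $N$ is the least number of vanishing moments of a generator. Systems built by the Unitary Extension Principle have $N=1$. In [5, Section 6.1] they ask whether thresholding the canonical expansion also adapts to rates $\alpha>N$.

Borup, Gribonval and Nielsen [1] extended the positive results to bi-frames, and shrinkage in redundant systems is studied in [2]. In [1] the canonical expansion is again restricted by the vanishing moments, and as far as we know the question has stayed open. The largest canonical coefficients are a common substitute for best $n$-term approximation, see [7], although for abstract frames they can be less sparse than optimized coefficients [10, Appendix A]. Their slow decay does not settle the question, because discarded terms can cancel. For example, truncation at a fixed level has approximation order $\min\{r,2N\}$, see [3].

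We prove that the answer is negative for every real, compactly supported spline framelet system of order $r\ge2$, even if the $n$ terms are chosen with full knowledge of the function. On the other hand, thresholding need not saturate at $n^{-N}$. We compute its worst-case exponent for every such system. For instance, in $L_2$ and for $\alpha=3$, the best $n$ canonical terms in the cubic Ron–Shen system give the worst-case rate $n^{-9/7}$, and thresholding attains this rate.

Section 2 sets up the notation. Section 3 contains the lower bounds. There we integrate the error $N$ times and show that the primitive is large near an omitted term but vanishes on many small intervals, so it must oscillate. Section 4 gives the exact exponent of thresholding. Section 5 treats examples and open questions, and Section 6 draws the consequences for compression.

## 2. Framelets and canonical expansions

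Throughout, $1<p<\infty$, $1/p+1/p'=1$, and functions are real valued. The letters $c,C$ denote positive constants, independent of $n$ and of the threshold.

### 2.1. Spline framelets

Let $\phi_r$ be the B-spline of order $r\ge2$ supported on $[0,r]$. Given nonzero real polynomials $m^\ell(z)=\sum_ka_k^\ell z^k$, $1\le\ell\le L$, put $\psi^\ell=2\sum_ka^\ell_k\phi_r(2\cdot-k)$. We call $\Psi=\{\psi^\ell\}$ a **spline framelet system** if
$$X(\Psi)=\{2^{j/2}\psi^\ell(2^j\cdot-k):j,k\in\mathbb Z,\ 1\le \ell\le L\}$$
is a tight frame of $L_2$ with bound $1$. Allowing $k\in\frac12\mathbb Z$ gives $X_2(\Psi)$. Fix an integer $S$ such that all $\psi^\ell$ are supported in $[0,S]$.

Let $N_\ell\ge1$ be the number of vanishing moments of $\psi^\ell$, which is the order of the zero of $m^\ell$ at $1$. Put
$$N=\min_\ell N_\ell,\qquad \mu_\ell=\frac1{N_\ell!}\int x^{N_\ell}\psi^\ell(x)\,dx .$$
We number the generators so that $N_1=N$. Changing the sign of a generator changes no term of the canonical expansion, so we assume $\mu_\ell>0$.

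The **Ron–Shen system** $\Psi_r$ of [8] has, up to sign, the masks
$$m^\ell(z)=\binom r\ell^{1/2}\Big(\frac{1-z}2\Big)^\ell\Big(\frac{1+z}2\Big)^{r-\ell},\qquad1\le\ell\le r.$$

**Definition 2.1.** A *block* is a maximal set of indices $\ell$ with the same pair $(N_\ell,\mu_\ell)$. Its *order* is $N_\ell$. A block $\mathcal B$ is *balanced* if $\sum_{\ell\in\mathcal B}m^\ell(-1)=0$. The **balance order** $M$ of $\Psi$ is the least order of an unbalanced block, with $M=\infty$ if there is none.

### 2.2. Selecting terms

For a bounded, compactly supported $\eta$, write
$$\eta_{j,k}=2^{j/p}\eta(2^j\cdot-k),\qquad c^\eta_{j,k}(f)=2^{j/p'}\int f(x)\eta(2^jx-k)\,dx .$$
For $I=(\ell,j,k)$ and $\eta=\psi^\ell$ we denote these by $\psi_I$ and $c_I(f)$. We call $j_I=j$ the level of $I$, and put $x_I=2^{-j}k$ and $\Delta_I=2^{-j}[k,k+S]$. The canonical expansion is $f=\sum_Ic_I(f)\psi_I$. As for bases [4], the error of the best selection is
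$$\tilde\sigma_n(f)_p=\inf_{\#\Lambda\le n}\Big\|f-\sum_{I\in\Lambda}c_I(f)\psi_I\Big\|_p .$$

A set $\Lambda$ is *greedy* if $|c_I(f)|\ge|c_{I'}(f)|$ whenever $I\in\Lambda$ and $I'\notin\Lambda$. We write $G_nf$ for the partial sum over any greedy set of size $n$. Hard and soft thresholding are
$$H_\lambda f=\sum_{|c_I|>\lambda}c_I\psi_I,\qquad T_\lambda f=\sum_I\operatorname{sgn}(c_I)(|c_I|-\lambda)_+\psi_I .$$

### 2.3. Approximation classes

Given $\alpha>N$, let $d=\max\{r,\lfloor\alpha\rfloor+1\}$. An **atom** is a function $P\chi_D$, where $D$ is a bounded interval and $P$ is a polynomial of degree less than $d$. The class $\mathcal A^\alpha$ consists of the $f\in L_p$ whose distance to the sums of $n$ atoms is $O(n^{-\alpha})$.

Let $\sigma_n(f,\mathcal D)_p$ be the error of best $n$-term approximation from a dictionary $\mathcal D$ with free coefficients. Write $B^s=B^s_\tau(L_\tau)$ for the Besov space with $1/\tau=s+1/p$. By [5, Propositions 4.6 and 4.10],
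$$\sigma_n(g,\mathcal D)_p\le Cn^{-s}|g|_{B^s},\qquad 0<s<r.\tag{2.1}$$
This holds for $\mathcal D=X(\phi_r)$, and for $\mathcal D=X_2(\Psi)$ if the fundamental function $\Theta$ of [5, (2.2)] is bounded away from zero. For $\Psi_r$ one has $\Theta\equiv1$.

Applying (2.1) to $\phi_d$ gives $B^\alpha\subset\mathcal A^\alpha$. The class $\mathcal A^\alpha$ also contains every $f$ with $\sigma_n(f,X_2(\Psi))_p=O(n^{-\alpha})$.

Our two exponents are
$$\beta(\alpha)=\alpha\,\frac{N+1/p}{\alpha+1/p}=N+\frac1p\cdot\frac{\alpha-N}{\alpha+1/p},\qquad\gamma(\alpha)=N+N\cdot\frac{\alpha-N}{\alpha+1/p}.$$
For $\alpha>N$ they satisfy $N<\beta(\alpha)<\gamma(\alpha)<\alpha$.

## 3. Lower bounds for every selection of terms

A single function gives all the lower bounds of this section.

**Theorem 3.1.** *Let $\Psi$ be a spline framelet system and let $\alpha>N$. There are a compactly supported Lipschitz function $f\in\mathcal A^\alpha$ and a constant $c>0$ such that the following hold for all $n\ge1$.*

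*(a) $\tilde\sigma_n(f)_p\ge cn^{-\gamma(\alpha)}$.*

*(b) If $\Lambda$ is a greedy set of size $n$, then $\|f-g\|_p\ge cn^{-\beta(\alpha)}$ for every $g\in\operatorname{span}\{\psi_I:I\in\Lambda\}$.*

*(c) If $\Psi=\Psi_r$ with $2\le r\le9$, then $\tilde\sigma_n(f)_p\ge cn^{-\beta(\alpha)}$.*

*Moreover, $f\in B^s$ for $N<s<\alpha$. If $\alpha<r$ and $\inf\Theta>0$, then $\sigma_n(f,X_2(\Psi))_p=O(n^{-\alpha})$.*

*Remark 3.2.* Given $s>N$, choose $\alpha>s$ with $\gamma(\alpha)<s$. Then (a) shows that no selection of canonical terms attains the rate $n^{-s}$ on $B^s$.

The proof occupies the rest of the section. Put
$$\vartheta=\frac{N+1/p}{\alpha+1/p}\in(0,1),\qquad\text{so that}\qquad\beta(\alpha)=N+\frac{1-\vartheta}p,\quad\gamma(\alpha)=N(2-\vartheta).$$

### 3.1. Building the function

We use Prouhet's partition of the integers by digit sums, see [11]. Let $q=N+r$ and divide $[0,1)$ into $4^q$ equal *cells*, numbered from $0$. Let $s(k)$ be the sum of the base $4$ digits of $k$. Put $U=4$ on the cells with $s(k)\equiv1\pmod 4$, and $U=0$ on the others. In particular, $U=0$ on the first cell.

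On cell $k$ we have $U-1=\sum_\omega\omega^{s(k)-1}$, summed over the fourth roots of unity $\omega\ne1$. Each polynomial
$$\sum_{k<4^q}\omega^{s(k)}z^k=\prod_{i=0}^{q-1}\ \sum_{h=0}^3\big(\omega z^{4^i}\big)^h$$
vanishes to order at least $q$ at $z=1$. Hence $U-1$ is orthogonal on $[0,1)$ to the polynomials of degree less than $q$. So $(U-1)\chi_{[0,1)}$ has an $N$-fold primitive $v$ that is supported in $[0,1]$ and has at least $r$ vanishing moments. For an interval $Q$ with left endpoint $y$, put
$$v_Q(x)=|Q|^Nv\big((x-y)/|Q|\big).$$
The cells of $Q$ are its $4^q$ equal parts.

To each $y=k2^{-i}\in(0,1)$ with $k$ odd and $i\ge i_0$, attach the dyadic interval $Q_y=[y,y+2^{-\lceil i/\vartheta\rceil})$, said to be of *generation* $i$. Different generations have different lengths. Choose $i_0\ge2$ so large that $\sum_y|Q_y|\le1/8$. Let $\mathcal Q$ be the family of maximal intervals among the $Q_y$. Its members are disjoint, and $E=[0,1)\setminus\bigcup\mathcal Q$ has measure at least $7/8$.

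**Lemma 3.3.** *Let $i\ge i_0$.*

*(i) $\mathcal Q$ has between $2^{i-2}$ and $2^{i-1}$ members of generation $i$.*

*(ii) Every dyadic interval of length $2^{1-i}$ that meets $E$ contains a member of $\mathcal Q$ of length at least $2^{-\lceil i/\vartheta\rceil}$.*

*Proof.* The points $y$ of generation $i$ are the midpoints of the $2^{i-1}$ dyadic intervals $D_y\subset[0,1)$ of length $2^{1-i}$. Suppose $Q_y$ is not maximal. Then it lies in a dyadic interval of an earlier generation, whose left endpoint belongs to $2^{1-i}\mathbb Z$. That interval contains $D_y$, so $D_y$ misses $E$. This proves (ii). It can happen for at most one eighth of the points $y$, which proves (i). $\square$

Now define
$$f=-v_{[0,4^q)}+\sum_{Q\in\mathcal Q}v_Q,\qquad u=f^{(N)}.\tag{3.1}$$
Then $u=1$ on $E$, and on each $Q\in\mathcal Q$ the function $u$ is a rescaled copy of $U$. In particular, $u$ vanishes on the first cell of each $Q\in\mathcal Q$. Since $|u|\le4$, the function $f$ is Lipschitz.

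Let $g_i$ be the sum of the $v_Q$ of generation $i$. It is a sum of at most $C2^i$ atoms. Its intervals satisfy $|Q|^{N+1/p}\le2^{-i(\alpha+1/p)}$, so $\|g_i\|_p\le C2^{-i\alpha}$. Thus $f\in\mathcal A^\alpha$.

Let $s>N$. Since $v$ is a compactly supported piecewise polynomial, its moduli of smoothness satisfy $\omega_l(v,t)_\tau\le C\min\{1,t^{1/\tau}+t^l\}$. Hence $v\in B^s$. Also $|v_Q|_{B^s}=|Q|^{N+1/p}|v|_{B^s}$, and $|\cdot|_{B^s}^\tau$ is subadditive because $\tau<1$. Therefore
$$|g_i|_{B^s}\le C2^{i(s-\alpha)}.$$
For $s<\alpha$ this gives $f\in B^s$. For $\alpha<s<r$, apply (2.1) with $n=2^i$ to $f-\sum_{i'>i}g_{i'}$. This proves the last two assertions of Theorem 3.1.

### 3.2. Its canonical coefficients

Write $\psi^\ell=(-1)^N(\zeta^\ell)^{(N)}$ with $\zeta^\ell$ supported in $[0,S]$. Then $\int\zeta^\ell=\mu_\ell$ if $N_\ell=N$, and $\int\zeta^\ell=0$ otherwise. For $I=(\ell,j,k)$, put $\zeta_I=\zeta^\ell(2^j\cdot-k)$. Integration by parts gives
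$$c_I(f)=2^{-j(N+1/p)}u_I,\qquad\text{where}\quad u_I=2^j\int u\,\zeta_I .\tag{3.2}$$
Let $u_{[j]}$ be the $N$th derivative of the sum of those terms of (3.1) whose intervals have length at least $2^{-j}$.

**Lemma 3.4.**

*(i) In (3.2) one may replace $u$ by $u_{[j']}$ for any $j'\ge j_I$.*

*(ii) There is $\delta>0$ such that for every $I$, either $u_I=0$ or $\delta\le|u_I|\le C$.*

*(iii) For all large $J$, the set $E_J$ of those $x\in E\cap[\frac14,\frac34]$ with $u_{(1,J,\lfloor2^Jx\rfloor)}\ne0$ has measure at least $1/4$.*

*Proof.* A framelet of level $j$ is a polynomial of degree less than $r$ on every dyadic interval $Q$ with $|Q|<2^{-j}$. It is therefore orthogonal to $v_Q$, which gives (i).

The function $u_{[j]}$ takes values in $\{-3,0,1,4\}$ and is constant on dyadic intervals of length $4^{-q}2^{-j}$. By (i), the numbers $u_I$ range over a finite set. This gives (ii).

At most $2^{\vartheta J}$ members of $\mathcal Q$ have length at least $2^{-J}$. Let $J$ be large, and suppose $x\in E\cap[\frac14,\frac34]$ is farther than $S2^{-J}$ from all their endpoints. For $I=(1,J,\lfloor2^Jx\rfloor)$ we then have $u_{[J]}=1$ on $\Delta_I$, so $u_I=\mu_1$. Such $x$ fill a set of measure at least $3/8-4S2^{(\vartheta-1)J}$, which gives (iii). $\square$

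For a set $\mathcal O$ of indices with $u_I\ne0$, define
$$F_j=\sum_{I\in\mathcal O,\ j_I\ge j}2^{-2Nj_I}u_I\zeta_I .$$
The series and its first $N$ derivatives converge uniformly, and
$$|F_j|\le C2^{-2Nj},\qquad(-1)^NF_j^{(N)}=\sum_{I\in\mathcal O,\ j_I\ge j}c_I(f)\psi_I .\tag{3.3}$$
The next lemma limits the cancellation in $F_j$.

**Lemma 3.5.** *There are $c_1,C_1>0$, independent of $\mathcal O$ and $j$, with the following property. If $I_0\in\mathcal O$ has level $j$, then $|F_j(y)|\ge c_12^{-2Nj}$ for some $y$ with $|y-x_{I_0}|\le C_12^{-j}$.*

*Proof.* We test against $uw$, where $w(x)=\exp(-\varepsilon2^j|x-x_{I_0}|)$ and $0<\varepsilon<1$. If $j_I\ge j$, then $w=w(x_I)(1+O(\varepsilon))$ on $\Delta_I$. Hence
$$\int F_j\,u\,w=\sum_{I\in\mathcal O,\ j_I\ge j}2^{-(2N+1)j_I}w(x_I)\,u_I\big(u_I+O(\varepsilon)\big),$$
with a uniform $O$-constant. Fix $\varepsilon$ so that the error terms are at most $\delta/2$ in modulus. By Lemma 3.4(ii) every summand is positive. The term $I_0$ alone then gives
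$$\int F_j\,u\,w\ge\tfrac12\delta^22^{-(2N+1)j}.$$
By (3.3), the region $|x-x_{I_0}|>C_12^{-j}$ contributes at most $C\varepsilon^{-1}e^{-\varepsilon C_1}2^{-(2N+1)j}$ in modulus. For large $C_1$ this is less than half of the lower bound. The remaining interval has length $2C_12^{-j}$, and $|uw|\le4$, so the claim follows. $\square$

### 3.3. Proof of Theorem 3.1(a) and (b)

Fix an integer $b$ with $2^b\ge3S4^q$. Put $R_j=4\cdot2^{-\vartheta(j-b)}$ and $\rho=2^{\vartheta/2}$. Since $\vartheta<1$, we can choose $j_1$ so that for all $j\ge j_1$, Lemma 3.4(iii) applies at level $j$ and
$$\vartheta(j-b)\ge i_0,\qquad\rho R_j<\tfrac14,\qquad R_j-S2^{-j}\ge R_j/\rho,\qquad R_j+C_12^{-j}\le\rho R_j .$$
Given $n$, let $J$ be the least integer with $J\ge j_1$ and $2^J\ge8n$. Then $2^J\le Cn$.

*Proof of (a).* Let $\#\Lambda\le n$, and put
$$\mathcal O=\{I\notin\Lambda:u_I\ne0\},\qquad e=f-\sum_{I\in\Lambda}c_I\psi_I=\sum_{I\in\mathcal O}c_I\psi_I .$$
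By (3.2),
$$\|e\|_p\|f\|_{p'}\ge\int ef=\sum_{I\in\mathcal O}2^{-(2N+1)j_I}u_I^2 .$$
If $\mathcal O$ contains an index of level below $j_1$, this gives $\|e\|_p\ge c$ and we are done. So assume that it does not.

Let $E'$ be the set of $x\in E_J$ with $(1,J,\lfloor2^Jx\rfloor)\notin\Lambda$. Then $|E'|\ge1/4-n2^{-J}\ge1/8$. Fix $x\in E'$. Let $j$ be the least level for which some $I_0\in\mathcal O$ of level $j$ satisfies $|x_{I_0}-x|\le R_j$. Then $j_1\le j\le J$. We make three observations about $F_j$ on the interval $W=[x-\rho R_j,x+\rho R_j]\subset(0,1)$.

1. *$F_j^{(N)}=(-1)^Ne$ on $W$.* If $I\in\mathcal O$ has level $j'<j$, the minimality of $j$ gives
$$\operatorname{dist}(x,\Delta_I)>R_{j'}-S2^{-j'}\ge R_{j'}/\rho\ge\rho R_j .$$
So such terms vanish on $W$, and (3.3) applies.

2. *$|F_j(y_1)|\ge c_12^{-2Nj}$ at a point with $|y_1-x|\le R_j+C_12^{-j}$.* This is Lemma 3.5. Note that $y_1\in W$.

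3. *$F_j$ vanishes near a point $y_0$ with $|y_0-x|\le R_j$.* Apply Lemma 3.3(ii) with $i=\lfloor\vartheta(j-b)\rfloor$. It gives $Q\in\mathcal Q$ with $Q\subset[x-R_j,x+R_j]$ and $|Q|\ge2^{b-j}$. The first cell of $Q$ has length at least $3S2^{-j}$, and $u=0$ there. If $j_I\ge j$ and $\Delta_I$ meets the middle third of that cell, then $u_I=0$. So $F_j=0$ on the middle third.

Taylor's formula at $y_0$ now gives
$$c_12^{-2Nj}\le|W|^{N-1}\int_W|e| .$$
Since $|W|\le C2^{-\vartheta j}$, Hölder's inequality yields
$$\frac1{|W|}\int_W|e|^p\ge c\,2^{-jpN(2-\vartheta)}\ge c\,2^{-Jp\gamma(\alpha)} .\tag{3.4}$$
Thus the Hardy–Littlewood maximal function of $|e|^p$ is at least $c2^{-Jp\gamma(\alpha)}$ on $E'$. Its weak type $(1,1)$ inequality gives $\|e\|_p\ge c2^{-J\gamma(\alpha)}\ge cn^{-\gamma(\alpha)}$. $\square$

*Proof of (b).* By Lemma 3.4, at least $2^J/4>n$ coefficients have modulus at least $\delta2^{-J(N+1/p)}$. By (3.2), all indices in a greedy set of size $n$ therefore have level below $J'=J+C$, where $C$ is a fixed positive integer. So $g$ is a polynomial of degree less than $r$ on each dyadic interval of length $2^{-J'}$.

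Let $Q\in\mathcal Q$ have generation $i=\lceil\vartheta J'\rceil$. Then $c2^{-J}\le|Q|\le2^{-J'}$. On $Q$, the function $f-g$ is $v_Q$ plus a polynomial of degree less than $d$. Since $v$ is not a polynomial on $[0,1]$, scaling gives $\int_Q|f-g|^p\ge c|Q|^{Np+1}$. Summing with Lemma 3.3(i), we get
$$\|f-g\|_p^p\ge c\,2^{\vartheta J}2^{-J(Np+1)}=c\,2^{-Jp\beta(\alpha)}.\qquad\square$$

### 3.4. Proof of Theorem 3.1(c)

Here $N=1$. We show that on its way from $y_0$ to $y_1$, the function $F_j$ must change quickly somewhere.

From $\phi_{r+1}'=\phi_r-\phi_r(\cdot-1)$ we get $\zeta^1=\mu_1Z$, where
$$Z(x)=2^{2-r}\sum_{k=0}^{r-1}\binom{r-1}k\phi_{r+1}(2x-k).$$
This is a probability density, and $\sum_kZ(\cdot-k)=1$. Its variance is
$$\frac14\Big(\frac{r-1}4+\frac{r+1}{12}\Big)=\frac{2r-1}{24}.$$
A density with maximum $z$ has variance at least $1/(12z^2)$, the value for the uniform density of that height. Hence
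$$1\ge z:=\max Z\ge\sqrt{2/(2r-1)}>1/3\qquad\text{for }r\le9.\tag{3.5}$$

Put $\varepsilon=(z-1/3)/4$. Keep the notation from the proof of (a), and choose constants in the following order.

- Take an integer $k_1\ge0$ with $4^{k_1}\mu_1^{-2}c_1\ge1$, and put $F=4^{j+k_1}\mu_1^{-2}F_j$.
- By (3.3), take an integer $k_2\ge0$ such that the terms of level above $j+k_2$ contribute less than $\varepsilon$ to $F$. Let $F^\flat$ be the sum of the other terms.
- Take $K\ge1$ with $2K\ge4S\big(1+(4^q+1)(k_2+\log_2K+4)\big)$.
- Enlarge $j_1$ so that $R_j+(C_1+K)2^{-j}\le\rho R_j$ and $2^{-\vartheta(j+k_2)}>2K2^{-j}$ for all $j\ge j_1$.

The constants $k_1,k_2,K$ do not depend on $j_1$, $\Lambda$ or $x$. By observations 2 and 3, there is $y$ between $y_0$ and $y_1$ with $|F(y)|=1/3+2\varepsilon$. Let $W'=[y-K2^{-j},y+K2^{-j}]\subset W$. We claim that
$$\int_{W'}|F'|\ge\varepsilon .\tag{3.6}$$
Suppose not. Then
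$$1/3<|F^\flat|<z\quad\text{on }W'.\tag{3.7}$$

We count the members of $\mathcal Q$ of length at least $2^{-j-k_2}$ that meet $W'$. At most two of them are longer than $W'$. Two members of the same length belong to one generation $i\le\vartheta(j+k_2)$, so they are at distance at least $2^{-i}>|W'|$. Hence there are at most $k_2+\log_2K+4$ in all, each with $4^q+1$ cell endpoints. By the choice of $K$, there is an interval $V\subset W'$ of length $4S2^{-j}$ inside which $u_{[j+k_2]}$ equals a constant $u_0\in\{0,1,4\}$.

Let $V'$ be the middle half of $V$. By Lemma 3.4(i), and since $\int\zeta^\ell=0$ for $\ell\ge2$,
$$F^\flat=\sum_{j'=j}^{j+k_2}u_04^{j+k_1-j'}\sum_{k:\,(1,j',k)\in\mathcal O}Z(2^{j'}\cdot-k)\qquad\text{on }V'.$$
All terms are nonnegative. By (3.7) we have $u_0\ne0$, so the weights $u_04^{j+k_1-j'}$ are distinct powers of $4$. The levels with weight below $1$ contribute at most $\frac14+\frac1{16}+\dots=\frac13$. By (3.7), some term of weight at least $1$ is therefore nonzero at the midpoint of $V'$. Its support lies in $V'$, and at its peak $F^\flat\ge z$. This contradicts (3.7) and proves (3.6).

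By observation 1, (3.6) gives $\int_{W'}|e|\ge c4^{-j}$. Hölder's inequality then gives $\int_{W'}|e|^p\ge c2^{-j(p+1)}$. So (3.4) improves to
$$\frac1{|W|}\int_W|e|^p\ge c\,2^{-j(p+1-\vartheta)}\ge c\,2^{-Jp\beta(\alpha)} .$$
The maximal inequality finishes the proof as before. $\square$

## 4. The exact exponent of thresholding

Theorem 3.1(b) limits every method that selects framelets by the size of their coefficients. The balance order decides whether thresholding reaches that limit.

**Theorem 4.1.** *Let $\Psi$ be a spline framelet system with balance order $M$. Let $\alpha>N$ and $\alpha_*=\min\{\alpha,M\}$. The following hold however ties are broken.*

*(a) If $\alpha\ne M$, then every $f\in\mathcal A^\alpha$ satisfies*
$$\min_{0\le m\le n}\|f-G_mf\|_p\le C_f\,n^{-\beta(\alpha_*)},\qquad n\ge1.$$
*The same bound holds for $\|f-T_\lambda f\|_p$, with a $\lambda$ for which $T_\lambda f$ has at most $n$ terms. If $\alpha=M$, both bounds hold with an extra factor $\log^{1/p}(n+1)$.*

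*(b) There is $f\in\mathcal A^\alpha$ with $\|f-G_nf\|_p\ge cn^{-\beta(\alpha_*)}$ for all $n\ge1$.*

Part (a) rests on the next inequality, which is proved in Section 4.2. For $K\ge1$, let $\Phi_K(t)=\min\{t,t^{1/(K+1/p)}\}$. This function is increasing and concave.

**Proposition 4.2.** *Let $f=\sum_ia_i$, where the $a_i$ are atoms and $\sum_i\|a_i\|_p<\infty$. Let $\lambda>0$, $t_i=\|a_i\|_p/\lambda$ and $K=\min\{M,d\}$. Then*
$$\#\{I:|c_I(f)|>\lambda/2\}\le C\sum_i\Phi_N(t_i),\tag{4.1}$$
$$\|f-T_\lambda f\|_p^p+\frac2\lambda\int_{\lambda/2}^\lambda\|f-H_tf\|_p^p\,dt\le C\lambda^p\sum_i\Phi_K(t_i).\tag{4.2}$$
*The constant depends only on $\Psi$, $p$ and $d$.*

Thus $N$ controls the number of terms, while $M$ controls the error.

### 4.1. Three lemmas

In these lemmas $\eta$ and $\tilde\eta$ are bounded and compactly supported.

**Lemma 4.3.** *Let $\eta$ have at least $K\ge1$ vanishing moments. Let $a=P\chi_D$ be an atom, $t=\|a\|_p$ and $h_j=2^j|D|$. Then*
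$$\sum_k|c^\eta_{j,k}(a)|\le Ct\min\{h_j^{1/p'},h_j^{-1/p}\},\qquad\sum_{j,k}\min\{1,|c^\eta_{j,k}(a)|\}\le C\Phi_K(t).$$

*Proof.* If $h_j\le1$, there are at most $C$ nonzero coefficients. Each is at most $C2^{j/p'}\|a\|_1\le Cth_j^{1/p'}$.

If $h_j>1$, use $\|P^{(i)}\|_{L_\infty(D)}\le Ct|D|^{-i-1/p}$. At most $C$ coefficients involve an endpoint of $D$, and each is at most $Cth_j^{-1/p}$. At most $Ch_j$ others are nonzero, and by Taylor's formula each is at most $Cth_j^{-K-1/p}$. This proves the first estimate.

For the second, summing geometric series gives
$$\sum_j\min\big\{1,\,t\min\{h_j^{1/p'},h_j^{-1/p}\}\big\}\le C\log(1+t)\le C\Phi_K(t)\tag{4.3}$$
and $\sum_{h_j>1}h_j\min\{1,th_j^{-K-1/p}\}\le C\Phi_K(t)$. $\square$

The next estimate is of a familiar type, compare [9] and [5, Theorem 4.11]. We need it without a moment condition, and prove it by Hedberg's splitting argument [6].

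**Lemma 4.4.** $\big\|\sum_{j,k}b_{j,k}\eta_{j,k}\big\|_p^p\le C\|b\|_{\ell_\infty}^{p-1}\|b\|_{\ell_1}$.

*Proof.* Let $\|b\|_{\ell_\infty}=1$ and $g(x)=\sum_{j,k}|b_{j,k}|2^j|\eta(2^jx-k)|$. Then $\int g\le C\|b\|_{\ell_1}$. Splitting the series at level $J$ bounds it at $x$ by $C2^{J/p}+2^{-J/p'}g(x)$. Choosing $2^J$ comparable to $g(x)$ gives the bound $Cg(x)^{1/p}$. $\square$

Call $\eta$ and $\tilde\eta$ **twins of order $K$** if both have exactly $K\ge1$ vanishing moments and their $K$th moments are equal.

**Lemma 4.5.** *Let $\eta,\tilde\eta$ be twins of order $K$, and let $P$ be a polynomial of degree less than $d$. If $\deg P\le K$, then $c^\eta_{j,k}(P)=c^{\tilde\eta}_{j,k}(P)$. If $\deg P>K$, then for each $j$ and each $t\in\mathbb R$, the closed interval between $c^\eta_{j,k}(P)$ and $c^{\tilde\eta}_{j,k}(P)$ contains $t$ for at most $C(\eta,\tilde\eta,d)$ values of $k$.*

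*Proof.* The first claim is immediate. For the second, rescale so that $j=0$. Put
$$\pi(y)=\int P(x+y)\eta(x)\,dx=\sum_{i\ge K}\frac{P^{(i)}(y)}{i!}\int x^i\eta(x)\,dx,$$
and define $\tilde\pi$ likewise. These are formal power series in $d/dy$ applied to $P$, and the two series have the same leading term. Dividing them gives
$$\tilde\pi=\pi+\sum_{1\le i<d}b_i\pi^{(i)},$$
where the $b_i$ depend only on $\eta$ and $\tilde\eta$.

The polynomial $\pi-t$ is nonconstant. If $k$ is at distance at least $R$ from all its complex zeros, then $|\pi^{(i)}(k)|\le(d/R)^i|\pi(k)-t|$ for $i\ge1$. For a large fixed $R$, the numbers $\pi(k)-t$ and $\tilde\pi(k)-t$ are then nonzero and have the same sign. At most $d(2R+1)$ integers remain. $\square$

### 4.2. The upper bound

*Proof of Proposition 4.2.* By homogeneity take $\lambda=1$. Lemma 4.3 gives $\sum_I|c_I(a_i)|\le C\|a_i\|_p$. Atoms belong to $L_2$, so the canonical expansion holds for them, and hence for $f$, with absolute convergence in $L_p$. The same lemma and the subadditivity of $\min\{1,\cdot\}$ give (4.1).

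Let $\kappa(x)=\max\{-1,\min\{1,x\}\}$. We first show that for twins $\eta,\tilde\eta$,
$$\sum_{j,k}\big|\kappa(c^\eta_{j,k}(f))-\kappa(c^{\tilde\eta}_{j,k}(f))\big|\le C\sum_i\log(1+t_i).\tag{4.4}$$
Integrating the count in Lemma 4.5 over $t\in[-1,1]$ gives, for every polynomial $P$ of degree less than $d$,
$$\sum_k\big|\kappa(c^\eta_{j,k}(P))-\kappa(c^{\tilde\eta}_{j,k}(P))\big|\le C .\tag{4.5}$$

Fix $j$ and put $w_{i,j}=\sum_k\big(|c^\eta_{j,k}(a_i)|+|c^{\tilde\eta}_{j,k}(a_i)|\big)$. Let $g$ be the sum of the atoms with $w_{i,j}>1$, and let $n_j$ be their number. Then $g$ is a piecewise polynomial with at most $2n_j$ breakpoints. Each breakpoint affects at most $C$ values of $k$, and (4.5) applies on each piece. So the level $j$ sum in (4.4), computed for $g$, is at most $Cn_j$.

Since $\kappa$ is $1$-Lipschitz, restoring the other atoms changes that sum by at most $\sum_{i:\,w_{i,j}\le1}w_{i,j}$. Thus level $j$ contributes at most $C\sum_i\min\{1,w_{i,j}\}$. Summing over $j$ with Lemma 4.3 and (4.3) proves (4.4).

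Now let $\mathcal B$ be a balanced block and fix $\ell_0\in\mathcal B$. The polynomial $\sum_{\ell\in\mathcal B}m^\ell$ vanishes at $\pm1$, so it is divisible by $1-z^2$. Hence $\sum_{\ell\in\mathcal B}\psi^\ell=\theta-\theta(\cdot-1)$ for a compactly supported spline $\theta$. For any summable sequence $b$, summation by parts gives
$$\sum_{\ell\in\mathcal B}\sum_kb_{\ell,j,k}\psi^\ell_{j,k}=\sum_k(b_{\ell_0,j,k}-b_{\ell_0,j,k-1})\theta_{j,k}+\sum_{\ell\in\mathcal B}\sum_k(b_{\ell,j,k}-b_{\ell_0,j,k})\psi^\ell_{j,k}.\tag{4.6}$$

We have $f-T_1f=\sum_Ib_I\psi_I$ with $b_I=\kappa(c_I(f))$. The function $\psi^{\ell_0}(\cdot+1)$ and all $\psi^\ell$ with $\ell\in\mathcal B$ are twins of $\psi^{\ell_0}$. So (4.4) bounds the $\ell_1$ norm of all differences in (4.6). Generators in unbalanced blocks have at least $K$ vanishing moments. By Lemma 4.3, their $b_I$ have $\ell_1$ norm at most $C\sum_i\Phi_K(t_i)$. All these numbers are bounded by $2$, so Lemma 4.4 proves the estimate for $T_1$.

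For hard thresholding we average over the threshold, as in the coarea formula. The coefficients of $f-H_tf$ are $\kappa_t(c_I(f))$, where $\kappa_t(x)=x\chi_{[-t,t]}(x)$. For $t<1$ we have $\kappa_t=\kappa_t\circ\kappa$. For $x,y\in[-1,1]$, we have $|\kappa_t(x)-\kappa_t(y)|\le|x-y|$ unless $t$ lies between $|x|$ and $|y|$, and the left side never exceeds $2$. Therefore
$$\int_{1/2}^1|\kappa_t(x)-\kappa_t(y)|\,dt\le3|\kappa(x)-\kappa(y)|,\qquad x,y\in\mathbb R .$$
This includes the case $y=0$. Apply (4.6) and Lemma 4.4 for each $t$, and integrate. The same $\ell_1$ bounds complete (4.2). $\square$

*Proof of Theorem 4.1(a).* Choose sums $f_\nu$ of $2^\nu$ atoms with $\|f-f_\nu\|_p\le C_f2^{-\nu\alpha}$, and put $f_{-1}=0$. Each $f_\nu-f_{\nu-1}$ is a sum of $2^{\nu+2}$ atoms on disjoint intervals, some possibly zero. By Hölder's inequality, the mean of their norms is at most $C_f2^{-\nu(\alpha+1/p)}$. Since $\alpha>1$, Proposition 4.2 applies.

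For $\lambda\le1/2$ and $K\ne\alpha$, Jensen's inequality gives
$$\sum_i\Phi_K(t_i)\le C_f\sum_{\nu\ge0}2^\nu\,\Phi_K\big(2^{-\nu(\alpha+1/p)}/\lambda\big)\le C_f\,\lambda^{-1/(\min\{\alpha,K\}+1/p)} .$$
For $K=\alpha$ there is an extra factor $\log(1/\lambda)$.

Let $n$ be large. By (4.1), we can take $\lambda=C_fn^{-N-1/p}$ so that at most $n$ coefficients exceed $\lambda/2$ in modulus. By (4.2), the function $T_\lambda f$ and some $H_tf$ with $\lambda/2\le t\le\lambda$ have error at most
$$C_f\,\lambda^{\alpha_*/(\alpha_*+1/p)}\le C_f\,n^{-\beta(\alpha_*)},$$
with the logarithmic factor if $\alpha=M$. Finally, $H_tf=G_mf$ for some $m\le n$. For the finitely many small $n$, use the zero approximant. $\square$

### 4.3. The effect of an unbalanced block

*Proof of Theorem 4.1(b).* For $\alpha\le M$ this follows from Theorem 3.1(b). So let $M<\alpha$.

Let $\mu$ be the least value of $\mu_\ell$ in an unbalanced block of order $M$. Then
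$$A:=\sum_{N_\ell=M,\ \mu_\ell\le\mu}\mu_\ell\,m^\ell(-1)\ne0 .$$
Put $\omega=2^{M+1/p}$. Choose $\rho>1$ so that $(\mu,\rho\mu]$ contains none of the numbers $\mu_\ell\omega^k$, $k\in\mathbb Z$. Choose an integer $i_1$ with $\rho^{i_1}\ge\omega$, and define
$$f(x)=\frac{x^M}{M!}\sum_{i=1}^{i_1}\rho^i\chi_{[i,i+1)}(x).$$
This is a finite sum of atoms, so $f\in\mathcal A^\alpha$.

Let $\lambda$ be the $n$th largest of the $|c_I(f)|$. Then $f-G_nf=\sum_Ib_I\psi_I$ with $b_I\in\{0,c_I\}$ and $|b_I|\le\lambda$. Since $f^{(N)}$ is continuous and positive on $(1,2)$, every large level $j$ has at least $c2^j$ coefficients of modulus at least $c2^{-j(N+1/p)}$. Hence $\lambda\ge cn^{-N-1/p}$. Also $\lambda\to0$ as $n\to\infty$.

By the choice of $i_1$, there are $i\in\{1,\dots,i_1\}$ and $j\in\mathbb Z$ with
$$\mu<\lambda\rho^{-i}\omega^j\le\rho\mu .$$
We examine the error on $V=[i+\frac14,i+\frac34]$. Fix $j_2$ with $S2^{-j_2}\le1/4$, and let $n$ be so large that $j\ge j_2$. The levels below $j_2$ contribute $O(\lambda)$ uniformly. At the levels $j'\ge j_2$, only indices with $\Delta_I\subset[i,i+1]$ contribute on $V$. There are three kinds of generators.

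*Order above $M$.* The coefficients in question vanish.

*Order below $M$.* These blocks are balanced, so (4.6) applies. Each difference there is at most $2\lambda$. If it comes from the coefficients $c_I$ and $c_{I'}$, it is also at most $\lambda|\kappa(c_I/\lambda)-\kappa(c_{I'}/\lambda)|$, unless $\lambda$ or $-\lambda$ lies in the closed interval between them. The nonzero pieces of $f$ have degree $M$, which exceeds the order of the block. By Lemma 4.5 and (4.5), each level therefore contributes $O(\lambda)$ in $L_p$. By Lemma 4.3 it also contributes $O(2^{-j'/p})$. The total is $O(\lambda\log(1/\lambda))$.

*Order $M$.* Here $c_I=\mu_\ell\rho^i\omega^{-j'}$. This does not depend on $k$, and by the choice of $\rho$ it never equals $\lambda$. Since $m^\ell(1)=0$,
$$\sum_k\psi^\ell(x-k)=m^\ell(-1)\,\mathcal E(x),\qquad\text{where}\quad\mathcal E(x)=\sum_k(-1)^k\phi_r(2x-k)\not\equiv0 .$$
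So these generators contribute $\sum_{j'\ge j_2}A_{j'}\mathcal E(2^{j'}x)$ on $V$, for some constants $A_{j'}$. At level $j$, exactly the generators with $\mu_\ell\le\mu$ are omitted. Thus $A_j=A\rho^i2^{-jM}$.

Since $\mathcal E(x+\frac12)=-\mathcal E(x)$, the function $\mathcal E$ has only odd frequencies. The functions $\mathcal E(2^{j'}\cdot)$, $j'\ge j_2$, are therefore orthogonal on $V$. Pairing with $\mathcal E(2^j\cdot)$ shows that this contribution has $L_p(V)$ norm at least $c2^{-jM}\ge c\lambda^{M/(M+1/p)}$.

For large $n$ the last contribution dominates, and
$$\|f-G_nf\|_p\ge c\lambda^{M/(M+1/p)}\ge cn^{-\beta(M)} .$$
The remaining $n$ give finitely many approximants. None equals $f$, because $f$ is discontinuous. $\square$

## 5. Further results, examples and open questions

### 5.1. Changing the generators

Multiplying the vector of generators by a constant orthogonal matrix preserves tightness. It also preserves the sum of the canonical terms at each level. It can nevertheless change the exponent of thresholding.

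**Proposition 5.1.** *If $N<r$, an orthogonal change of generators, followed by deleting any zero generators, gives a spline framelet system with the same $N$ and with $M=\infty$. For that system, thresholding with the best stopping point has the exact exponent $\beta(\alpha)$ on $\mathcal A^\alpha$ for every $\alpha>N$.*

*Proof.* By [5, Lemma 3.7], there is a rational function $R$ with $R(1)=1$ such that
$$\sum_\ell m^\ell(z)\,m^\ell(-1/z)=-R(z^2)\Big(\frac{1+z}2\Big)^r\Big(\frac{1-1/z}2\Big)^r .$$
Let $\mathbf x=(\int x^N\psi^\ell)_\ell$ and $\mathbf y=(m^\ell(-1))_\ell$. The coefficient of $(z-1)^N$ on the left is a nonzero multiple of $\mathbf x\cdot\mathbf y$. Since $N<r$, it follows that $\mathbf x\perp\mathbf y$.

If $\mathbf y=0$, then $M=\infty$ already. Otherwise take an orthogonal matrix whose first two rows are
$$\frac1{\sqrt2}\Big(\frac{\mathbf x}{|\mathbf x|}\pm\frac{\mathbf y}{|\mathbf y|}\Big).$$
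The first two new generators have equal positive $N$th moments and opposite mask values at $-1$. The masks of all the others vanish at $-1$. So every block is balanced, and Theorem 4.1 applies. $\square$

**Example 5.2.** For $\Psi_r$ we have $N_\ell=\ell$, and $m^\ell(-1)\ne0$ only for $\ell=r$. Hence $N=1$ and $M=r$. For $1<\alpha<r$, the exact exponent of thresholding is
$$\frac{\alpha(p+1)}{\alpha p+1}.$$
For $r\le9$, Theorem 3.1(c) shows that this is also the exact exponent of $\tilde\sigma_n$ on $\mathcal A^\alpha$.

**Example 5.3.** Rotate the two generators of $\Psi_2$ by an angle $\varphi$. For $p=2$ and $\alpha>2$, Theorem 4.1 gives the following.

| Angle | $M$ | Exponent of thresholding |
|---|---|---|
| $\varphi=0$ | $2$ | $6/5$ |
| $0<\varphi<\pi/4$ | $1$ | $1$ |
| $\varphi=\pi/4$ | $\infty$ | $3\alpha/(2\alpha+1)$ |

### 5.2. The stopping point matters

If $M>N$, the minimum over $m$ in Theorem 4.1(a) cannot be dropped. Take $f=x^N\chi_{[0,1)}$ and a large $j$. The coefficients with $I=(1,j,k)$ and $\Delta_I\subset[0,1]$ share one value $\lambda$. The set $\{I:|c_I|>\lambda\}$ is greedy. It remains greedy if we add those tied indices for which $S$ divides $k$.

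Both sets have size comparable to $2^j$, and their partial sums differ by at least $c2^{-jN}$ in $L_p$. With unfavorable tie-breaking, therefore, $\|f-G_nf\|_p\ge cn^{-N}$ for infinitely many $n$.

### 5.3. What remains open

We do not know the exact exponent of $\tilde\sigma_n$ for a general system. On $\mathcal A^\alpha$, our results place it between $\beta(\min\{\alpha,M\})$ and $\gamma(\alpha)$. We also do not know whether any system attains $\gamma(\alpha)$.

The condition $r\le9$ was used only to obtain $\max Z>1/3$ in (3.5). That inequality fails for large $r$, and we do not know whether Theorem 3.1(c) then remains true.

## 6. Consequences for compression

For the systems considered here, the range in which canonical terms give the optimal Besov rate cannot be extended beyond $\alpha=N$. Above that value, selection alone is not enough, and the coefficients must be changed, as in the algorithm of [5]. Refitting the coefficients on a greedy set does not restore the optimal rate either, by Theorem 3.1(b).

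If one keeps the canonical coefficients, the balance order is a useful design criterion. It can be computed from the masks, and when $N<r$ it can be made infinite without enlarging the common support $[0,S]$ or adding generators.
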